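# A Quasi-Polynomial Approximation Scheme for Concurrent Planning and Execution with Independent Deadlines and a Unary Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is short of time may have to act while it is still searching for a plan, even though each action can rule out plans it is considering. The CoPE model of Elboher et al. captures this dilemma. When deadlines are unknown, the published methods either solve an exponentially large MDP or carry no guarantee. We give an approximation scheme for the general problem. For every fixed $\varepsilon>0$, a randomized quasi-polynomial-time algorithm finds a policy whose success probability is at least $1-\varepsilon$ times that of the best adaptive policy. No deadline is extended and the processor is not sped up. Search times and deadlines must be mutually independent, as in CoPE, and the horizon is measured in unary. The scheme applies to any deterministic execution model given as an explicit graph, including models with reversible or parallel durative actions. On such graphs, independence is essential: if a process's deadline may depend on its own search time, the optimum is NP-hard to approximate within some additive constant.

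## 1 Introduction

A courier robot must deliver a parcel before an office closes. Its planner holds many partial plans. It does not know how long each will take to complete, or whether the completed plan will be fast enough. Waiting keeps every route open but uses up slack. Driving off saves time, but each junction discards some of the partial plans. Where to drive depends on how the search is going, and what to search depends on where the robot will drive.

Elboher et al. (2023) formalized this problem as Concurrent Planning and Execution (CoPE), in the metareasoning tradition of Russell and Wefald (1991). They solved two special cases with known deadlines and proposed heuristics for the rest. This leaves a basic question: can an executive come close to the optimal policy without solving the exponentially large meta-level MDP?

We show that it can. With independent search times and deadlines and a unary horizon, CoPE has a quasi-polynomial-time approximation scheme (Theorem 1). The distributions and plan prefixes are arbitrary. The error is relative, so the guarantee remains meaningful when time pressure makes success unlikely. The result also holds when the tree of plan prefixes is replaced by any explicit graph of execution states. This covers parallel durative actions, an extension proposed by Elboher et al.

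The algorithm plans in a *miniature* of the problem. The miniature monitors polylogarithmically many processes exactly and represents the rest by a random sample of their computation steps. It is small enough to solve optimally. Its solution decides which actions to dispatch, and a linear program turns its use of the sample into a schedule for the real processes. The danger is that a policy optimized for the sample will overfit it. We prove that one sample works for all adaptive policies of the miniature at once, with an error that grows only polynomially in the number of rounds.

Finally, we show that on general execution graphs the independence assumption cannot be dropped. If an early termination can signal a dead end, approximation within some additive constant is NP-hard (Theorem 8).

These results concern computational complexity. The exponent of the scheme grows very quickly with $1/\varepsilon$, and we do not propose it as a practical executive.

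## 2 Background

### 2.1 Metareasoning with Deadlines

In the S(AE)² model of Shperberg et al. (2019), $n$ search processes share one processor. Each has a random search time and a random deadline, revealed when it terminates. The goal is to maximize the probability that some process terminates in time. The problem is NP-hard, and it has a pseudo-polynomial algorithm when deadlines are known (Shperberg et al. 2021).

CoPE gives each process $i$ a *head* $H_i$, the known prefix of its plan, and a random *induced deadline* $\mathcal D_i$ for starting the remainder. The agent may execute head actions while it computes. Doing so invalidates every process whose head disagrees with them. Elboher et al. (2023) gave pseudo-polynomial algorithms for known induced deadlines when heads have bounded length or all slacks are equal.

Coles et al. (2024) added measurements to the model and solved cases with known deadlines and a bounded number of observations and dispatch decisions. Sung et al. (2024) studied a related model for task and motion planning. None of these papers gives an approximation scheme for unknown deadlines.

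### 2.2 Related Approximation Results

The closest algorithmic work is on stochastic knapsack. Dean, Goemans, and Vondrák (2008) treat large and small jobs separately, as we do. Gupta et al. (2011) and Ma (2018) obtain constant factors with cancellation or preemption. The schemes of Bhalgat, Goel, and Khanna (2011) and Li and Yuan (2013) enlarge the capacity, which here would mean extending deadlines. The framework of Fu, Li, and Xu (2018) needs a state space of constant size. CoPE has exact deadlines, preemption, and an adaptively chosen execution path that affects all processes.

We borrow several techniques: ironing by concave envelopes (Myerson 1981), shifted partitions (Hochbaum and Maass 1985), and solving an allocation problem on a sample (Devanur and Hayes 2009). Our bound on overfitting is modeled on the bounds of Golowich, Rakhlin, and Shamir (2018) for deep networks, which also avoid an exponential dependence on depth.

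## 3 CoPE on Execution Graphs

We use only one property of execution: finding a plan earlier never hurts.

**Definition 1.** An *execution graph* has layers $0,\dots,T$ and a single root in layer 0. Arcs join consecutive layers, and every node outside layer $T$ has an outgoing arc. Each process $i\le n$ has:

- a search time $X_i\in\{1,\dots,T,\infty\}$ with a given distribution;
- a *timeliness function* $r_i$ from nodes to $[0,1]$ that does not increase along any arc;
- a hidden variable $\Theta_i$, uniform on $(0,1]$.

All the $X_i$ and $\Theta_i$ are independent. In each step, the agent follows an arc and gives one unit of computation to at most one unterminated process. Process $i$ terminates on receiving its $X_i$-th unit. If this happens on arrival at $x$, it *succeeds* iff $\Theta_i\le r_i(x)$. The *value* of a policy is the probability that some process succeeds, and $V$ is the optimal value.

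Since $\Theta_i$ says nothing about other processes, we may assume that policies observe only terminations and continue after a success as they would after a failure.

CoPE is a special case. Let $T$ be the latest possible deadline. A node $(t,P,W)$ records the situation as the $t$-th unit of computation begins: the sequence $P$ of actions initiated, and the time $W$ left in the current action. If $P$ is not a prefix of $H_i$, then $r_i=0$. Otherwise $r_i$ is the probability that the time $t+W+dur(H_i\setminus P)$ meets $\mathcal D_i$. This time never decreases along an arc. At the root we set $r_i=1$. The graph has $O(T^2(1+\sum_i|H_i|))$ nodes.

More generally, take any deterministic execution model. Let $r_i(x)$ be the probability that the agent can get from $x$ to the search node of process $i$ by time $\mathcal D_i$. Whatever is reachable from a successor of $x$ is reachable from $x$, so $r_i$ is nonincreasing. Definition 1 thus allows reversible actions, several routes to one search node, and action time windows. For parallel durative actions, a node lists the running actions and their remaining times. The graph has polynomial size if the world states are listed explicitly and a bounded number of actions run at once.

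Let $N\ge4$ bound the number of nodes plus the number of processes. Probabilities are rationals written in binary.

**Theorem 1.** *For every $\varepsilon>0$ there is a randomized algorithm that, given an instance of Definition 1, returns with probability at least $1-2^{-N}$ a policy of value at least $(1-\varepsilon)V$. Computing and running the policy takes time $2^{(\log N)^{c(\varepsilon)}}$ times a polynomial in the input length, where $c(\varepsilon)=2^{O(1/\varepsilon)}$.*

Sections 4 and 5 describe the algorithm. All proofs are in the appendix.

### 3.1 Banking Time

A *banked policy* has an account, initially empty. Following an arc deposits one unit. A computation step withdraws one unit and takes effect instantly at the current node. The balance may never be negative.

**Lemma 2.** *Every banked policy can be simulated by an ordinary policy of at least the same value.*

A fresh process can also stand in for one that has already run without terminating.

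**Lemma 3.** *Let process $i$ be unstarted, with $\Pr(X_i>a)>0$. Using at most $a$ units, the agent can create a surrogate process that has survived $a$ steps. Its search time $X_i'\ge X_i$ has the law of $X_i$ given $X_i>a$, and each further surrogate step costs at most one unit. Consequently, after any history of positive probability, the probability of a later success is at most $V$.*

## 4 The Miniature Problem

Write
$$S_i(a)=\Pr(X_i\ge a),\qquad h_i(a)=\frac{\Pr(X_i=a)}{S_i(a)},\qquad L_i(a)=\sum_{a'\le a}S_i(a')=\mathbb E\min(X_i,a).$$
Assume that $1/\varepsilon\ge10$ is an integer. Step $a\le T$ of process $i$ is *ordinary* if $S_i(a)\ge\varepsilon$. Set
$$R=2/\varepsilon,\quad J=\varepsilon^{-2},\quad \Gamma=2\varepsilon^{-2},\quad \Lambda=\Gamma^{J},\quad C=\lceil\log_2N\rceil+3 .$$

A miniature depends on an estimate $v\in(0,1]$ of $V$, two shifts $s,s'\in\{0,\dots,J-1\}$, and a bound $K$ on the number of monitored processes. The remaining parameters follow from $K$. Here $c_0$ is a sufficiently large absolute integer constant.

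| Parameter | Role |
|---|---|
| $\beta=\varepsilon/(C(K+3))$ | a batch gains at most $\beta v$ |
| $D=\Lambda(R+1)/\beta$ | number of batches |
| $\eta=\varepsilon/(D\beta)$ | accuracy of the sample |
| $m=(c_0C^2D/\eta)^6$ | items per batch |
| $w=\beta/m$ | an item gains at most $wv$ |
| $\rho=m^{-2}$ | bound on a process's sampling probability |
| $\theta=\rho w/(C\Lambda)$ | cap on rates |
| $\delta=\varepsilon\theta/\Lambda$ | threshold for light computation |

The numerical inequalities between parameters used below follow from these definitions, since $m\ge(D/\eta)^6$ and $K,R\le D$. Let $K_0=1$ and $K_{k+1}=R/\delta$, where $\delta$ is computed from $K=K_k$. We will try $K=K_0,\dots,K_{1/\varepsilon-1}$.

### 4.1 Ironing

The steps of a process must be performed in order, so they cannot be sampled separately as they stand. We first spread the chance of termination over them.

Let $b_0=\Gamma^s$. Divide the step numbers into *bands* $(0,b_0],(b_0,\Lambda b_0],(\Lambda b_0,\Lambda^2b_0],\dots$ At most $C$ bands meet $[1,T]$. Let $b(a)$ be the upper end of the band containing $a$. The *gap* of a band $(b,\Lambda b]$ is $(b,\Gamma b]$, and the first band has no gap. Write $B^\circ$ for band $B$ without its gap.

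For a process $i$ and band $B$, let $\varphi_{iB}$ be the least concave majorant of the origin and the points
$$\bigl(L_i(a),\ \Pr(X_i\le a,\ X_i\in B^\circ)\bigr),\qquad a\in B\text{ ordinary},$$
extended by a constant to the right. For ordinary $a\in B$, let $\sigma_i(a)$ be its slope on $[L_i(a-1),L_i(a)]$. The *rate* of step $a$ at node $x$ is
$$f_i(a,x)=\min\{r_i(x)\sigma_i(a),\ \theta v/b(a)\}.$$

**Example 1.** Suppose a process terminates at step 10 with probability $0.01$ and otherwise runs forever, and that $b_0\ge10$. Each of its first ten steps has slope $0.001$. Any four of them can be realized, in expectation, by running the process for ten steps with probability $0.4$.

The rates cover the true success probability as long as that probability is small.

**Lemma 4.** *Let $A$ be an ordinary step of process $i$, and let $x_1,\dots,x_A$ lie in this order on a path. Put $q_a=r_i(x_a)h_i(a)$. Let $\tilde q_a=0$ in gaps and $\tilde q_a=q_a$ elsewhere. If $\sum_{a\le A}q_a\le\delta v$, then*
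$$\sum_{a\le A}S_i(a)f_i(a,x_a)\ge(1-\varepsilon)\sum_{a\le A}S_i(a)\tilde q_a .$$

### 4.2 Sampling

Let $\nu_c=v\Gamma^{s'}\Lambda^{-c}$ and $\lambda_c=wv/\nu_c$. For $0\le c<C$, a rate $f$ has *class* $c$ if $\Gamma\nu_{c+1}<f\le\nu_c$. An *item* of class $c$ is a triple $j=(i,a,c)$ such that $a$ is ordinary for $i$ and $b(a)\le\rho\lambda_c/C$. Its weight and its gain rate are
$$p_j=S_i(a)/\lambda_c,\qquad g_j(x)=\bigl(\min\{f_i(a,x),\nu_c\}-\nu_{c+1}\bigr)_+ .$$
The definitions give four properties.

- **(P1)** The items of one process have total weight at most $\rho$.
- **(P2)** An item $(i,a,c)$ has $a\le b(a)\le\rho\lambda_c$.
- **(P3)** The rates of the steps of one process, at any nodes, sum to at most $C\theta v\le\rho wv$.
- **(P4)** If $f=f_i(a,x)$ has class $c$, then $j=(i,a,c)$ is an item, $g_j(x)\ge(1-\varepsilon)f$, and $wv/\Lambda\le\lambda_cf\le wv$.

The *sample* $Z$ takes at most one item from each process, independently, choosing item $j$ with probability $p_j$.

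**Definition 2.** In the *miniature*, a banked agent that knows $Z$ may compute on at most $K$ adaptively chosen processes, called *monitored*. It may also buy up to $D$ *batches*. A batch of class $c$ consists of at most $m$ previously unbought class-$c$ items of $Z$. It costs $m\lambda_c$ and advances no process. If it is bought at node $x$, each item $j$ in it gains $\lambda_cg_j(x)$. The payoff is
$$1-e^{-G}\Pi,$$
where $G$ is the total gain and $\Pi$ is the product of $1-r_i(x)$ over the monitored processes $i$ that terminate, with $x$ the node of termination. The optimal expected payoff is $U$.

**Lemma 5.** *Suppose $V\le v\le2V$. For some $K\in\{K_0,\dots,K_{1/\varepsilon-1}\}$ and some shifts $s,s'$, we have $\mathbb E_Z\,U\ge(1-O(\varepsilon))V$.*

The proof runs the optimal policy on simulated terminations. These are coupled with $Z$ so that the sampled items represent the work that the policy does.

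## 5 The Approximation Scheme

It remains to replace sampled items by real computation. The next lemma does this for all decision trees at once. Its bound does not depend on the number of branches.

**Lemma 6.** *Let a finite set $\mathcal J$ be partitioned into at most $N$ groups, with weights $p_j>0$ summing to at most 1 in each group. Let $Z$ take at most one element from each group, independently, choosing $j$ with probability $p_j$. Fix a family $\mathcal G$ of at most $N$ functions $\mathcal J\to[0,1]$, positive integers $D,m$, and $\eta\in(0,1)$. The following holds except with probability $O(D^2\log N/\sqrt{\eta^3m})$.*

*Take any finite rooted forest with at most $D$ nodes on each root-to-leaf path. Label each node $u$ with $g_u\in\mathcal G$ and $A_u\subseteq Z$, where $|A_u|\le m$ and the sets along each path are disjoint. Then there are $z_{uj}\ge0$ such that, for all paths, elements $j$ and nodes $u$,*
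$$\sum_{u'\in\text{path}}z_{u'j}\le1,\qquad \sum_jp_jz_{uj}\le(1-\eta)m,\qquad \sum_jp_jz_{uj}g_u(j)\ge\sum_{j\in A_u}g_u(j)-2\eta m.\tag{1}$$

Fix a deterministic optimal policy of the miniature. A *purchase* is a history of positive probability at which it buys a batch. The purchases of class $c$ form a forest, ordered by extension of histories. Label a purchase $u$ made at node $x_u$ with its batch $A_u$ and the function $j\mapsto g_j(x_u)/\nu_c$. Then (1) is a linear program for each class.

**Lemma 7.** *For any $v,K,s,s'$ and $Z$, solutions of these $C$ linear programs yield a policy for the original instance with value at least $(1-\varepsilon)U-4\varepsilon v$.*

Let $V_1$ be the best value attainable with a single process. It is found by dynamic programming over the node and that process's progress, and $V_1\le V\le nV_1$. We may assume $V_1>0$.

**Algorithm.** Consider every $v=\min\{1,2^tV_1\}$ with $0\le t\le\lceil\log_2n\rceil$, and every $K,s,s'$. For each choice, repeat the following $N$ times.

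1. Draw $Z$ and solve the miniature by backward induction.
2. Solve the linear programs (1).
3. If all are feasible, record the policy of Lemma 7 with the *certificate* $((1-\varepsilon)U-4\varepsilon v)_+$. Otherwise record any policy with certificate 0.

Return the policy with the largest certificate.

## 6 Dependent Deadlines

Lemma 3 relies on early termination being good news. In a real search, it may instead indicate a dead end. To model this, let each process be either *sound* or a *dud*, with the type allowed to depend on its own search time. A dud always fails, as if its deadline had passed. A sound process behaves as in Definition 1. Different processes remain independent.

**Theorem 8.** *There is a constant $\varepsilon_0>0$ such that, on execution graphs with duds, approximating $V$ within additive error $\varepsilon_0$ is NP-hard. This holds even if each search time takes only two values.*

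The value of a policy can be estimated by simulation. Hence Theorem 1 does not extend to this model unless NP has randomized quasi-polynomial-time algorithms. The reduction keeps a process valid on several diverging routes, so it does not apply to the original model with one head per process.

## 7 Conclusion

With independent search times and deadlines, a unary horizon, and an explicit execution graph, computation and dispatch can be controlled to within any fixed relative error in quasi-polynomial time. In each run of the resulting policy, the dispatch decisions depend on the progress of only polylogarithmically many processes. On general execution graphs, dependence within a single process already makes near-optimal control NP-hard.

We have not determined whether a polynomial-time scheme exists. Dependent deadlines on a tree of plan prefixes also remain open, as do the measurements of Coles et al. (2024) in that setting.

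## Appendix: Proofs

### Proof of Lemma 2

In real step $t$, perform the banked policy's $t$-th move and its $t$-th computation. Both can be determined from the outcomes of the first $t-1$ computations, because the banked policy makes at least $t$ moves before its $t$-th computation. Each termination then occurs at the same node or an earlier node of the same path. Since $r_i$ is nonincreasing, every success is preserved. ∎

### Proof of Lemma 3

Run process $i$ for up to $a$ units. If it survives, let $X_i'=X_i$. Otherwise draw $X_i'$ independently from the conditional law and simulate it at no cost.

Now fix a history. From the root, a banked policy can follow the moves of that history and save all the time. It then creates surrogates for the processes that are unterminated in the history, and imitates any continuation. A real process terminates no later than its surrogate, so a surrogate success implies a real one. By Lemma 2, the continuation succeeds with probability at most $V$. ∎

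### Proof of Lemma 4

We omit $i$ and prove the inequality within each band. In a band, $r(x_a)\sigma(a)$ is nonincreasing in $a$, and the right-hand side is at most $\delta v$.

Consider a band $B=(b,\Lambda b]$. If $A\le\Gamma b$, the right-hand side is zero, so assume $A>\Gamma b$. If $r(x_{2b})\sigma(2b)$ exceeds the cap, the steps in $(b,2b]$ are all capped. They contribute at least $b\cdot\varepsilon\cdot\theta v/(\Lambda b)=\delta v$, which suffices.

Otherwise no step after $2b$ is capped. The function $\varphi=\varphi_{iB}$ is linear on $[0,L(\Gamma b)]$, because its data points there have height zero. Also $L(2b)/L(\Gamma b)\le2/(\varepsilon\Gamma)=\varepsilon$. So for $a'\in B$ with $\Gamma b<a'\le A$,
$$\sum_{2b<a\le a'}S(a)\sigma(a)=\varphi(L(a'))-\varphi(L(2b))\ge(1-\varepsilon)\Pr(X\le a',X\in B^\circ).$$
For smaller $a'$ the probability is zero. Summation by parts against the nonnegative, nonincreasing sequence $r(x_a)$ gives the claim.

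In the first band, either step 1 is capped and contributes $\theta v/b_0\ge\delta v$, or no step is capped and the same summation applies without loss. ∎

### Proof of Lemma 5

Let $\pi$ be a deterministic optimal policy. The *stake* of performing step $a$ of process $i$ at node $x$ is $q=r_i(x)h_i(a)$. This is the conditional probability that the step yields a success. By Lemma 3, $q\le V$.

**Step 1: Trimming the policy.** Stop $\pi$ once its total stake exceeds $V/\varepsilon$. The expected total stake up to and including the first success, or to the end if there is none, equals $V$. So $\pi$ is stopped before any success with probability at most $\varepsilon$. By Lemma 3, this loses at most $\varepsilon V$. The total stake is now always at most $Rv$.

Consider the accumulated stake of a process, including its current step. Call the step *heavy* if this exceeds $Rv/K$. Call it *light* if this is at most $\delta v$ and the step is ordinary. At most $K$ processes have heavy steps, and the light steps of a process form an initial segment of its steps. A step is *counted* if it is heavy, or light and outside the gaps.

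The first success can occur at an uncounted step in three ways.

- *The accumulated stake is in $(\delta v,Rv/K]$.* For $K=K_k$ this interval is $(Rv/K_{k+1},Rv/K_k]$. These intervals are disjoint, so the probability is at most $\varepsilon V$ for some $k<1/\varepsilon$.
- *The step is in a gap.* Different shifts have disjoint gaps, so the probability is at most $V/J$ for some $s$.
- *The step is not ordinary.* Fix all variables except $X_i$. The event that $i$ gives the first success is preserved when $X_i$ decreases. It is therefore negatively correlated with the event that $X_i$ reaches a non-ordinary step, which has probability below $\varepsilon$. Summing over $i$ gives at most $\varepsilon V$.

Fix such $K$ and $s$. A counted success then has probability at least $(1-4\varepsilon)V$.

**Step 2: The tilted run.** Put $\tilde q=q$ on counted light steps and $\tilde q=0$ on all other steps. In the *tilted run* of $\pi$, a step terminates with probability
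$$h'=\frac{h-\tilde q}{1-\tilde q}.$$
On a counted light step, this is the termination probability given no success. Let $\Pi'$ be the product of $1-r_i(x)$ over heavy terminations. Multiplying conditional probabilities along each history shows that the probability of a counted success is
$$\mathbb E\Bigl[1-\Pi'\prod(1-\tilde q)\Bigr]\ge(1-4\varepsilon)V,\tag{2}$$
where the expectation is over the tilted run.

Let $Y_i(a)$ be the product of $1-h'$ over the first $a-1$ steps of process $i$. Since $1-h'=(1-h)/(1-\tilde q)$,
$$S_i(a)\le Y_i(a)\le S_i(a)/(1-\delta).\tag{3}$$

A light step is *active* if the rates of all earlier light steps sum to at most $Rv$. Let $F\le(R+1)v$ be the total rate of active steps. An active step $(i,a)$ whose rate has class $c$ *visits* the item $(i,a,c)$. Let $n_c$ count the visits of class $c$ so far. By (P4),
$$\sum_c n_c/\lambda_c\le\Lambda F/(wv)\le Dm.\tag{4}$$

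Rates of at most $\nu_C\le\varepsilon v/T$ contribute at most $\varepsilon v$ to $F$. Any other rate without a class lies in an interval $(\nu_{c+1},\Gamma\nu_{c+1}]$. These intervals are disjoint for different $s'$, and the tilted run does not depend on $s'$. We can therefore fix $s'$ so that the expected total rate of active steps without a class is at most $\varepsilon v+(R+1)v/J\le4\varepsilon v$.

**Step 3: Coupling the run with the sample.** The miniature agent simulates the tilted run and follows its moves. At the first heavy step of a process, it starts monitoring that process and creates a surrogate by Lemma 3. Heavy steps use the surrogate. All other terminations are generated from $Z$ and private coins, as follows.

A *hit* is a visit to an item of $Z$. The *record* consists of the simulated run and the hits so far. It does not include the rest of $Z$. An unterminated process is *open* if it has had no hit and all its steps so far were light. We maintain the following invariant.

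> Given the record, the samples of the open processes are independent. For an open process $i$, each item $j$ belonging to a future step is in $Z$ with probability $p_j/y_i$, where $y_i$ is determined by the record.

Initially $y_i=1$. Consider a light step $a$ of an open process $i$.

1. If the step visits an item $j$, reveal whether it is a hit. If it is not, replace $y_i$ by $y_i-p_j$.
2. Suppose there was no hit and step $a+1$ is ordinary. Let $P\le\rho/y_i$ be the conditional probability that $Z$ contains an item of a later step of $i$. If it does, let the process survive. If it does not, terminate the process with probability $h'/(1-P)$. On survival, replace $y_i$ by $y_i(1-h')$.

In every other non-heavy case, terminate with probability $h'$ using a fresh coin.

Bayes' rule preserves the invariant. Each observation involves the sample of only one process, so independence is preserved too. By (P1), at the start of step $a$ we have $Y_i(a)-\rho\le y_i\le Y_i(a)$. In case 2, similarly, $y_i(1-h')\ge Y_i(a+1)-\rho\ge\varepsilon-\rho>\rho$. Thus $P<1-h'$ and the rule is well defined.

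Given the record, every step terminates with probability $h'$, so the simulation has the tilted law. By (3), a class-$c$ visit to an open process is a hit with conditional probability
$$p_j/y_i\in\bigl[(1-\delta)/\lambda_c,\ (1+2\rho/\varepsilon)/\lambda_c\bigr].\tag{5}$$

All martingales below are relative to the record. Let $M_c$ count the hits of class $c$ so far. By (4) and (5), its compensator is at most $n_c/\lambda_c+1$, and the expected total number of hits is at most $2Dm$. By Kolmogorov's maximal inequality, except with probability $2Dm/(m-1)^2\le\varepsilon^2$,
$$M_c\le n_c/\lambda_c+m\quad\text{for all classes at all times.}\tag{6}$$

**Step 4: Buying batches.** The agent draws all its coins in advance. It can then predict its own simulation on the assumption that no further real process terminates, for as long as that assumption is possible. The prediction remains correct until a real termination occurs, and there are at most $K$ of those.

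In each class, the agent ignores the first $(K+3)m$ hits. When a later hit falls on an unbought item, it buys that item together with the next $m-1$ predicted hits of that class on unbought items, or as many as exist. It makes the purchase only if its total class-$c$ spending would remain at most $n_c-m\lambda_c$.

This policy is legal. By (4), it buys at most $D$ batches. Computation on monitored processes, including the creation of surrogates, is paid for by the steps that $\pi$ gave to those processes. By (P2), these steps include at most $K\rho\lambda_c\le m\lambda_c$ visits of class $c$. The remaining visits pay for the batches.

On the event (6), no purchase is refused. Suppose $t$ batches of class $c$ precede the current one. At most $K$ of them were followed by a real termination before the next class-$c$ purchase was due. Each of the others was full, and all its items have been hit. Hence $(t-K)m\le M_c-(K+3)m$, and
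$$(t+1)m\lambda_c\le(M_c-2m)\lambda_c\le n_c-m\lambda_c .$$

Let $G^*$ be the sum of $\lambda_cf$ over all hits, where $f$ is the rate of the visit. Ignored hits contribute at most $C(K+3)mwv=\varepsilon v$. On (6), every other hit item is bought no later than its hit. Since $g_j$ is nonincreasing along arcs, (P4) gives $G\ge(1-\varepsilon)G^*-\varepsilon v$.

By (5), the compensator of $G^*$ is at least $1-\delta$ times the total rate of visits to open processes. The other visits are to processes already hit. By (P3), their expected total rate is at most $2Dm\rho wv\le\varepsilon v$. The difference between $G^*$ and its compensator has variance at most $2Dm(wv)^2\le(\varepsilon v)^2$. Adding the steps without a class and the failure of (6), we obtain
$$\mathbb E\bigl((1-\varepsilon)F-G\bigr)_+=O(\varepsilon v).\tag{7}$$

**Step 5: Comparing rates with stakes.** Let $Q=\sum\tilde q\le Rv$. Consider a process whose active steps are $1,\dots,A$, with rates $f_a$ summing to $F_i$. Put
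$$d_a=f_a-(1-2\varepsilon)\tilde q_a,\qquad \Delta_a=\sum_{a'\le a}Y_i(a')d_{a'} .$$
Lemma 4 and (3) give $0\le\Delta_a\le F_i$. If step $a+1$ is ordinary, define
$$\xi_a=\Delta_a\left(\frac{\mathbf 1[i\text{ survives step }a]}{Y_i(a+1)}-\frac1{Y_i(a)}\right),$$
and otherwise let $\xi_a=0$. These are martingale differences. Summation by parts gives
$$\sum_{a\le A}d_a=\frac{\Delta_A}{Y_i(A)}-\sum_{a<A}\xi_a\ge-\sum_{a\le A}\xi_a .$$

When step $a+1$ is ordinary, the conditional variance of $\xi_a$ is
$$\frac{\Delta_a^2}{Y_i(a)}\left(\frac1{Y_i(a+1)}-\frac1{Y_i(a)}\right).$$
Since $Y_i\ge\varepsilon$ on ordinary steps, these variances sum to at most $F_i^2/\varepsilon^2$. By (P3), their sum over all processes is at most $\rho w(R+1)v^2/\varepsilon^2\le(\varepsilon v)^2$.

If all light steps are active, the $d_a$ of all processes sum to $F-(1-2\varepsilon)Q$. Otherwise $F>Rv\ge Q$. Hence $\mathbb E((1-2\varepsilon)Q-F)_+\le\varepsilon v$, and (7) yields
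$$\mathbb E\bigl((1-3\varepsilon)Q-G\bigr)_+=O(\varepsilon v).\tag{8}$$

Finally, let $\psi(t)=1-e^{-t}\Pi'$. On $t\ge0$ this function is nonnegative, nondecreasing, concave and 1-Lipschitz. Real processes terminate no later than their surrogates, so $\Pi\le\Pi'$ and the payoff is at least $\psi(G)$. Since $\tilde q\le\varepsilon$,
$$\psi((1-3\varepsilon)Q)\ge(1-4\varepsilon)\,\psi\!\left(\frac Q{1-\varepsilon}\right)\ge(1-4\varepsilon)\Bigl(1-\Pi'\prod(1-\tilde q)\Bigr).$$
The lemma follows from (2), (8) and $v\le2V$. ∎

### Proof of Lemma 6

The Gaussian width of a bounded set $A\subset\mathbb R^d$ is $\omega(A)=\mathbb E\sup_{x\in A}\langle\gamma,x\rangle$, where $\gamma$ is standard Gaussian. We use three standard facts (Ledoux and Talagrand 1991; Vershynin 2018).

- **Symmetrization.** For independent $Z_1,\dots,Z_d$ and a bounded function class $\mathcal F$,
$$\mathbb E\sup_{F\in\mathcal F}\sum_i\bigl(F(Z_i)-\mathbb EF(Z_i)\bigr)\le\sqrt{2\pi}\;\mathbb E\,\omega\bigl(\{(F(Z_i))_i:F\in\mathcal F\}\bigr).$$
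- **Contraction.** Width is unchanged by taking convex hulls and does not increase under a 1-Lipschitz map (Sudakov–Fernique).
- **Unions.** If $A_1,\dots,A_L$ lie in the ball of radius $\kappa$ about 0, then $\omega(\bigcup_l A_l)\le\max_l\omega(A_l)+\kappa\sqrt{2\ln L}$ (Gaussian concentration).

**Shortlists.** For $g\in\mathcal G$, sort $\mathcal J$ by nonincreasing $g$. Let $I_g$ be the shortest prefix with weight $p(I_g)\ge Dm/\eta$, or all of $\mathcal J$ if there is none. Then $p(I_g)\le Dm/\eta+1$. Put $\hat g=g\mathbf 1_{I_g}$.

**A uniform bound.** Let $\Psi=\{(a\hat g-b)_+:g\in\mathcal G,\ a,b\in[0,1]\}$. Define $\mathcal F_0=\{0\}$ and
$$\mathcal F_d=\{\max(\psi,F):\psi\in\Psi,\ F\in\operatorname{conv}\mathcal F_{d-1}\}.$$
These classes increase with $d$, contain 0, and take values in $[0,1]$. Let
$$\mathrm{Dev}=\sup_{F\in\mathcal F_D}\Bigl(\sum_{j\in Z}F(j)-\sum_jp_jF(j)\Bigr)\ge0 .$$
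Rounding every $a,b$ to the nearest multiple of $1/N$ changes each $F$ by at most $1/N$ pointwise. It therefore changes $\mathrm{Dev}$ by at most 2. For the estimate we may thus assume $|\Psi|\le N(N+1)^2$.

Fix $Z$ and restrict all functions to it. Each $F\in\mathcal F_D$ is bounded by a nonnegative combination of the indicators $\mathbf 1_{I_g}$ with total coefficient at most $D$. Its squared Euclidean norm is therefore at most $\kappa^2=D\max_g|Z\cap I_g|$. For fixed $\psi$, the map $F\mapsto\max(\psi,F)$ is 1-Lipschitz. Hence
$$\omega(\mathcal F_d)\le\omega(\mathcal F_{d-1})+\kappa\sqrt{2\ln|\Psi|}.$$

Since $\mathbb E\exp|Z\cap I_g|\le\exp(2p(I_g))$, we have $\mathbb E\kappa^2\le D(2Dm/\eta+2+\ln N)$. Symmetrization gives $\mathbb E\,\mathrm{Dev}=O(D^2\sqrt{m/\eta}\,\log N)$. By Markov's inequality, $\mathrm{Dev}\le\eta m$ except with the stated probability. Assume this from now on.

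**Elements on the shortlist.** It suffices to treat one tree, with root $o$. Write $I_u=I_{g_u}$ and $\hat A_u=A_u\cap I_u$. We claim that some $z'\ge0$ with path sums at most 1 satisfies, for all $u$,
$$\sum_jp_jz'_{uj}\le|\hat A_u|,\qquad\sum_jp_jz'_{uj}\hat g_u(j)\ge\sum_{j\in\hat A_u}g_u(j)-\eta m .$$
The vectors $z'\ge0$ with path sums at most 1 form a compact convex set. By separation, it suffices to satisfy every nonnegative combination of the displayed inequalities. Let the multipliers be $\mu_u$ and $\alpha_u$, respectively.

Define recursively, with sums over the children $u'$ of $u$,
$$\Phi_u(j)=\max\Bigl\{(\alpha_u\hat g_u(j)-\mu_u)_+,\ \sum_{u'}\Phi_{u'}(j)\Bigr\},\qquad W_u=\max\Bigl\{\alpha_u,\ \sum_{u'}W_{u'}\Bigr\}.$$
Then $\Phi_o(j)$ is the largest sum of $\alpha_u\hat g_u(j)-\mu_u$ over an antichain of the tree. Induction on height shows that $\Phi_o\in W_o\mathcal F_D$ and $W_o\le\sum_u\alpha_u$. (If $\mu_u>W_u$, the first term in $\Phi_u$ is zero.)

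For each $j$, let $z'_{\cdot j}$ be the indicator of a maximizing antichain. For $j\in Z$, the nodes $u$ with $j\in\hat A_u$ also form an antichain. Therefore
$$\begin{aligned}\sum_{u,j}p_jz'_{uj}(\alpha_u\hat g_u(j)-\mu_u)&=\sum_jp_j\Phi_o(j)\ \ge\ \sum_{j\in Z}\Phi_o(j)-\eta mW_o\\&\ge\sum_u\sum_{j\in\hat A_u}(\alpha_ug_u(j)-\mu_u)-\eta m\sum_u\alpha_u .\end{aligned}$$
This is the required combination, so the claim holds.

**Elements off the shortlist.** If $A_u\not\subseteq I_u$, put $z''_{uj}=|A_u\setminus I_u|/p(I_u)\le\eta/D$ for $j\in I_u$. Let all other entries of $z''$ be zero. Then $\sum_jp_jz''_{uj}=|A_u\setminus I_u|$. By the choice of $I_u$,
$$\sum_jp_jz''_{uj}g_u(j)\ge\sum_{j\in A_u\setminus I_u}g_u(j).$$
The path sums of $z''$ are at most $\eta$. Thus $z=(1-\eta)(z'+z'')$ satisfies (1). ∎

### Proof of Lemma 7

We construct a banked policy and apply Lemma 2.

**The policy.** Simulate the miniature policy and follow its moves. Answer its computation steps using the real processes. If a real process has already been run far enough, use the recorded outcome.

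For each process $i$ and band $B$, let $\ell_{iB}$ be the sum of $S_i(a)z_{uj}$ over the purchases $u$ so far and the items $j=(i,a,c)$ with $a\in B$. Let the vertices of $\varphi_{iB}$ lie at $L_i(a_0)<\dots<L_i(a_t)$, with $a_0=0$. Draw one independent uniform variable for each pair $(i,B)$ at the start. When $L_i(a_k)\le\ell_{iB}<L_i(a_{k+1})$, the *cutoff* of the pair is $a_{k+1}$ if this variable is below
$$\frac{\ell_{iB}-L_i(a_k)}{L_i(a_{k+1})-L_i(a_k)},$$
and $a_k$ otherwise. From the last vertex onward, the cutoff is $a_t$.

Cutoffs never decrease. For a fixed value of $\ell_{iB}$,
$$\mathbb E\min(X_i,\text{cutoff})=\min\{\ell_{iB},L_i(a_t)\},\qquad\Pr(X_i\le\text{cutoff},\ X_i\in B^\circ)=\varphi_{iB}(\ell_{iB}).\tag{9}$$

At a purchase of class $c$, run each process until it terminates or reaches its largest cutoff. If this would take more than $m\lambda_c$ units, declare an *overflow* and cut the work short. The policy never spends more than the miniature does, so it is legal.

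We analyze the version that never cuts work short, and subtract the runs with an overflow. Condition on the entire run of the miniature. This fixes all purchases and constrains only the search times of the at most $K$ monitored processes. All other variables keep their independent prior laws.

**Overflow is rare.** At a purchase of class $c$, each process uses at most $\rho\lambda_c$ units, by (P2). By (9) and (1), the independent amounts used by unmonitored processes have total mean at most $(1-\eta)m\lambda_c$. Their total variance is therefore at most $\rho m\lambda_c^2$. Any $K+1$ processes together use at most $\eta m\lambda_c/2$ units.

By Chebyshev's inequality and a union bound over purchases, an overflow has probability at most $4D\rho/(\eta^2m)\le\eta$. This remains true after conditioning on all variables of the monitored processes and of any one other process.

**The gains are realized.** Let $G_i$ be the sum of $S_i(a)z_{uj}g_j(x_u)$ over the purchases $u$ in the run and the items $j=(i,a,c)$ of process $i$. We claim that an unmonitored process $i$ succeeds with probability at least $G_i$.

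Fix $\Theta_i=\tau$. Evaluate each $\ell_{iB}$ just after the last purchase with $r_i(x_u)\ge\tau$, taking it to be zero if there is none. By (9), process $i$ succeeds with probability at least $\sum_B\varphi_{iB}(\ell_{iB})$.

Say that a pair $(u,j)$, with $j=(i,a,c)$, *covers* $\tau$ if
$$\nu_{c+1}<\tau\sigma_i(a)\le\min\{f_i(a,x_u),\nu_c\}.$$
Covering implies $\tau\le r_i(x_u)$. For each $a$, at most one class can cover $\tau$. So by (1), the covering values $z_{uj}$ for step $a$ sum to at most 1. Concavity of $\varphi_{iB}$ now gives
$$\sum_{(u,j)\text{ covering }\tau,\ a\in B}S_i(a)z_{uj}\sigma_i(a)\le\varphi_{iB}(\ell_{iB}).$$
When $\sigma_i(a)>0$, the pair $(u,j)$ covers a subinterval of $(0,1]$ of length $g_j(x_u)/\sigma_i(a)$. Integrating over $\tau$ proves the claim.

**The value.** By (1), $\sum_iG_i\ge G-2\eta mwvD=G-2\varepsilon v$. By (P1), each $G_i$ is at most $\rho wv$, so the monitored processes account for at most $\varepsilon v$ of this sum.

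Using extra coins, choose independent events $E_i$, one for each unmonitored process, such that $E_i$ implies that $i$ succeeds and
$$\sum_i\Pr(E_i)=(G-3\varepsilon v)_+\le D\beta v .$$
Let $E_0$ be the event that some monitored process terminates in the miniature at a node $x$ with $\Theta_i\le r_i(x)$. This event has probability $1-\Pi$, is independent of the others, and implies a real success.

The union of these events has probability at least $1-e^{-G}\Pi-3\varepsilon v$. Its intersection with the overflow event has probability at most $\eta(1-\Pi)+\eta D\beta v$. The conditional value is therefore at least $(1-\varepsilon)(1-e^{-G}\Pi)-4\varepsilon v$. Averaging over the runs of the miniature proves the lemma. ∎

### Proof of Theorem 1

By Lemma 7, every certificate is at most the value of its policy, and hence at most $V$. One choice of $v$ satisfies $V\le v\le2V$. Consider it together with the $K,s,s'$ of Lemma 5.

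By Lemma 6 and the choice of $m$, all $C$ linear programs are feasible except with probability $\eta$. For every sample, Lemma 2 gives $U\le V+D\beta v\le2D\beta v$. Samples with an infeasible program thus contribute at most $2\varepsilon v$ to $\mathbb EU$, and the expected certificate is at least $(1-O(\varepsilon))V$.

Apply Markov's inequality to $V$ minus the certificate. Each repetition attains $(1-O(\varepsilon))V$ with probability at least $1/2$, so all $N$ repetitions fail with probability at most $2^{-N}$. Rescaling $\varepsilon$ gives the stated guarantee.

A state of the miniature consists of the current node, the progress and termination nodes of at most $K$ processes, and the batches bought with their nodes. There are $N^{O(K+Dm)}$ states. It suffices to approximate payoffs from below within $\varepsilon v$, which needs polynomially many bits.

A run of a deterministic policy is determined by which of its computation steps end in a termination. There are at most $(T+1)^K$ runs, so the linear programs have $DN^{O(K)}$ variables and constraints.

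Finally, $K_{k+1}\le(K_k\Lambda C)^{O(1)}$. Hence $K$, $D$ and $m$ are all at most $(\log N)^{2^{O(1/\varepsilon)}}$. ∎

### Proof of Theorem 8

For some rational $\gamma\in(0,1)$, it is NP-hard to distinguish cubic graphs with independence number $\alpha\ge k$ from those with $\alpha\le(1-\gamma)k$ (Chlebík and Chlebíková 2006). We may assume that $k$ is large. Put
$$q=1-\gamma/2,\qquad p=1-(1-q)^2,\qquad\zeta=\gamma^3/80 .$$
Choose constant positive integers $c,\ell$ with $c/\ell=2q(1-p)/p$, and let $T_0=ck+\ell\lceil3qk\rceil$.

Create one process for each vertex and each edge.

- A vertex is sound with probability $q$. Otherwise it is a dud with search time $c$.
- An edge is sound with probability $\zeta/k$. Otherwise it is a dud with search time $\ell$.
- Every sound process has search time $T_0+1$.

A vertex is *tested* once it has received $c$ units, and an edge once it has received $\ell$ units. Testing reveals the type, and nothing is revealed earlier.

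The execution graph starts with a path of $T_0$ arcs on which every $r_i$ is $1/2$. It then has one branch of $2T_0+2$ arcs for each incident vertex–edge pair. On that branch, $r_i=1/2$ for those two processes and $r_i=0$ for all others. No process can succeed on the initial path. So the value of any policy is at most
$$\tfrac12+\tfrac14\Pr(\text{both members of the chosen pair are sound}).$$

Suppose $\alpha\ge k$. Test $k$ independent vertices, and then up to $\lceil3qk\rceil$ edges incident to the sound ones. With probability $1-o(1)$, this tests $(3q-o(1))k$ edges. Choose a sound pair if one is found, and otherwise a pair with a sound vertex. Then run both chosen processes to termination. The value is at least
$$\tfrac12+\tfrac14(1-e^{-3q\zeta})-o(1)\ge\tfrac12+\tfrac14(3q\zeta-5\zeta^2)-o(1).$$

Now suppose $\alpha\le(1-\gamma)k$, and consider any policy. On the initial path it tests $n_1$ vertices and $n_2$ edges, where $cn_1+\ell n_2\le T_0$. Let $I$ be the set of tested sound vertices, so $\mathbb E|I|=q\,\mathbb En_1$. The set $I$ spans at least $|I|-\alpha$ edges, and therefore touches at most $2|I|+\alpha$ edges.

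When an edge test completes, the conditional probability that the edge has a sound endpoint is at most $p$, unless an endpoint is already known to be sound. The expected number of tested sound edges with a sound endpoint is thus at most $\zeta/k$ times
$$\mathbb E\bigl[pn_2+(1-p)(2|I|+\alpha)\bigr]\le\frac{pT_0}\ell+(1-p)\alpha\le3qk-\frac{\gamma^3k}8+1 .$$
Here the terms in $n_1$ cancel by the choice of $c/\ell$. An untested chosen edge is sound with probability $\zeta/k$. Hence
$$V\le\tfrac12+\tfrac14(3q\zeta-10\zeta^2)+o(1).$$
For large $k$ the two cases differ by more than $\zeta^2$, which proves the theorem with $\varepsilon_0=\zeta^2/2$. ∎
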